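# On the exact order of an inexact Lagrange–Newton method for parabolic boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study boundary control of the heat equation in dimension $n\ge3$, with a monotone nonlinear boundary condition, terminal observation, a quadratic control cost and control bounds. The Lagrange–Newton method is started near a stationary point that satisfies a second order sufficient condition. Each subproblem is solved with error $O(e^\theta)$ in the energy norm and $O(e^\mu)$ in the maximum norm, where $e$ is the current energy error, $\theta\ge2$ and $0\le\mu\le\theta$. We give an explicit lower bound $r$ for the R-order. If $r<2$, it is attained for every problem whose nonlinearity has a nonzero second derivative somewhere along the reference boundary temperature. For these problems, R-quadratic convergence is guaranteed if and only if $2\theta+(n-2)\mu\ge2n$. In three dimensions, bounded iterates and the usual quadratic energy tolerance give the worst-case order $\sqrt[3]{6}$.

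AMS subject classification: 49M15, 49M41, 65J15

Keywords: optimal control, semilinear parabolic equation, inexact SQP method, two-norm discrepancy

## 1 Introduction

The local convergence of SQP methods for parabolic control problems is well understood if the subproblems are solved exactly and errors are measured in a strong norm. Goldberg and Tröltzsch [8] proved quadratic convergence in the maximum norm for a nonlinear boundary control problem. Tröltzsch [14] treated general semilinear equations, and Hoppe and Neitzel [10] quasilinear ones. For a bilinear boundary control problem with $n=2,3$, Casas and Mateos [1] obtained quadratic convergence with the control measured in $L^q$, $q\ge2(n+1)$, from initial controls that are close only in $L^2$. Methods that iterate on the control alone are studied in [2] and, for ordinary differential equations, by Feng and Zhang [7].

In computations the subproblems are solved approximately. The classical remedy is a tolerance proportional to the square of the current error; see Dembo, Eisenstat and Steihaug [3] and Dontchev and Rockafellar [5]. This rule is stated in [8, Section 7] for the maximum norm, as a requirement on the mesh. Galerkin methods, however, control errors most naturally in Hilbert norms; compare the adaptive SQP method of Ziems and Ulbrich [15]. The role of the norm in approximate Newton methods is also discussed by Fasshauer, Gartland and Jerome [6].

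The subproblems of [8] are Lipschitz stable in the *energy norm*, which uses $W(0,T)$ for state and adjoint state and $L^2$ for the control [8, Theorem 5.2]. We ask whether the convergence theorem and the accuracy rule of [8] carry over to this norm. Under the assumptions of [8] and for $n\ge3$, we prove the following.

1. Let $e$ and $a$ be the errors in the energy norm and in the maximum norm, with $e$ small and $a$ bounded. An exact step reduces both by a factor $O(a^{1-2/n}e^{2/n})$ (Theorem 4.1).

2. Let the subproblems be solved with errors $O(e^\theta)$ and $O(e^\mu)$ in these two norms, where $\theta\ge2$ and $0\le\mu\le\theta$. Then the local R-order is at least
$$r=\inf_{i\ge0}\big(\theta+\kappa(2^i-1)\big)^{1/(i+1)},\qquad \kappa=\frac{2\theta+(n-2)\mu}{n},\tag{1.1}$$
where $i$ runs through the integers (Theorem 5.1).

3. Suppose that the second derivative of the nonlinearity does not vanish identically along the reference boundary temperature. Then the quadratic estimate of [8, Theorem 6.1] fails in the energy norm on every neighborhood of the solution (Theorem 6.1). Moreover, the order $r$ is attained whenever $r<2$ (Corollary 6.1).

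For $n=3$ and $\mu=0$, a quadratic energy tolerance thus gives the worst-case order $\sqrt[3]6\approx1.817$. A cubic tolerance is necessary and sufficient to guarantee order 2. Section 7 shows that order 2 is already lost if a point singularity of the initial temperature is resolved only as finely as a quadratic energy tolerance demands.

We are not aware of earlier lower bounds of this kind. The use of strongly active sets follows [4], [8]. Interpolation between two norms in a Newton iteration is familiar from Moser [11], and the passage from difference inequalities to R-orders from Ortega and Rheinboldt [12]. To obtain the exact order, we split the error according to the step in which each part was created and follow the parts separately. Our results concern the method of [8], which iterates on state, adjoint state and control. We make no claim about the method of [2].

The control problem is to *minimize*
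$$\varphi(y,u)=\frac12\|y(T)-y_T\|^2_{L^2(\Omega)}+\frac\lambda2\|u\|^2_{L^2(\Sigma)}$$
subject to $u_a\le u\le u_b$ on $\Sigma$ and
$$y_t=\Delta y\ \text{ in }Q,\qquad y(0)=y_0,\qquad \partial_\nu y=b(y)+u\ \text{ on }\Sigma.\tag{1.2}$$
Here $\Omega\subset\mathbb R^n$ is a bounded domain with $C^{2,\alpha}$ boundary $\Gamma$, $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$, $\lambda>0$, $u_a\le u_b$ are real numbers, and $y_0,y_T\in C(\overline\Omega)$. The function $b\in C^2(\mathbb R)$ is non-increasing, and $b''$ is locally Lipschitz. Except in Remark 5.2, we assume $n\ge3$.

Let $W(0,T)=\{y\in L^2(0,T;H^1(\Omega)):y_t\in L^2(0,T;H^1(\Omega)')\}$ and $Y=W(0,T)\cap C(\overline Q)$. For $f\in Y$ we write $\|f\|_2=\|f\|_{W(0,T)}$ and $\|f\|_\infty=\|f\|_{C(\overline Q)}$. Lebesgue norms are always written out. For $w=(y,p,u)\in\mathcal W=Y\times Y\times L^\infty(\Sigma)$ and $X\in\{2,\infty\}$, put
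$$\|w\|_X=\|y\|_X+\|p\|_X+\|u\|_{L^X(\Sigma)},\qquad s(w)=\|w\|_\infty^{1-2/n}\|w\|_2^{2/n}.$$
The letters $c,C$ denote generic positive constants, and $A\asymp B$ means $cB\le A\le CB$.

## 2 Estimates for the linear parabolic problem

For $\beta,g\in L^\infty(\Sigma)$ with $\beta\ge0$ and for $z_0\in C(\overline\Omega)$, the problem
$$z_t=\Delta z,\qquad z(0)=z_0,\qquad\partial_\nu z+\beta z=g$$
has a unique weak solution $z\in Y$; see [8, Lemma 2.1] and [13]. For $\beta=0$ and $z_0=0$ it is
$$(Gg)(t,x)=\int_0^t\!\!\int_\Gamma H(t-t',x,\xi)\,g(t',\xi)\,dS(\xi)\,dt',$$
where $H$ is the Neumann heat kernel. We denote the corresponding backward operator by $G^*$. On a bounded Lipschitz domain, $H$ satisfies
$$c\,t^{-n/2}e^{-C|x-\xi|^2/t}\le H(t,x,\xi)\le C\,t^{-n/2}e^{-c|x-\xi|^2/t}\tag{2.1}$$
for $x,\xi\in\overline\Omega$ and $0<t\le T$; see [9, Chapter 3].

The trace maps $H^1(\Omega)$ continuously into $L^\rho(\Gamma)$, where $\rho=2(n-1)/(n-2)$. The conjugate exponent is $\rho'=2(n-1)/n$. We measure boundary data by
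$$[g]_2=\|g\|_{L^2(0,T;L^{\rho'}(\Gamma))},\qquad[g]_\infty=\big\|G|g|\big\|_\infty+\big\|G^*|g|\big\|_\infty.$$
Both norms are monotone in $|g|$, and $[g]_X\le C\|g\|_{L^X(\Sigma)}$. The energy estimate and the comparison principle give
$$\|z\|_X\le C\big(\|z_0\|_{L^X(\Omega)}+[g]_X\big),\qquad X\in\{2,\infty\},\tag{2.2}$$
uniformly for $\beta\ge0$ in bounded subsets of $L^\infty(\Sigma)$. The same holds for the backward equation. For $X=2$ the estimate extends to square integrable data.

**Lemma 2.1** *Let $f\in Y$, $\|f\|_\infty\le a$, $\|f\|_2\le e$, and $s=a^{1-2/n}e^{2/n}$. Then*
$$\|f\|_{L^4(0,T;L^2(\Gamma))}\le Ce,\tag{2.3}$$
$$[f]_\infty\le Cs,\qquad[f^2]_\infty\le Csa,\qquad[f^2]_2\le Cse.\tag{2.4}$$
*Moreover, for all $v\in L^\infty(\Sigma)$ and $h>0$,*
$$[v]_\infty\le C\big(h\|v\|_{L^\infty(\Sigma)}+h^{(1-n)/2}\|v\|_{L^2(\Sigma)}\big).\tag{2.5}$$

Proof: We may assume $a,e>0$. The multiplicative trace inequality and the embedding $W(0,T)\subset C([0,T];L^2(\Omega))$ give
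$$\|f(t)\|^2_{L^2(\Gamma)}\le Ce\,\|f(t)\|_{H^1(\Omega)}.\tag{2.6}$$
Squaring and integrating proves (2.3).

By (2.1), the norms of $H(t,x,\cdot)$ in $L^1(\Gamma)$ and $L^\infty(\Gamma)$ are at most $Ct^{-1/2}$ and $Ct^{-n/2}$. Its norm in $L^2(\Gamma)$ is therefore at most $Ct^{-(n+1)/4}$. We split the integral for $G|f|$ at $t-t'=h^2$ and use (2.3):
$$G|f|\le Cah+Ce\Big(\int_{h^2}^\infty t^{-(n+1)/3}dt\Big)^{3/4}\le C\big(ah+eh^{1-n/2}\big).$$
The same bound holds for $G^*|f|$. The choice $h=(e/a)^{2/n}$ gives the first estimate in (2.4), and $f^2\le a|f|$ gives the second. The same splitting, with the Cauchy–Schwarz inequality in time, gives (2.5).

For the last estimate, note that $\frac1{2\rho'}=\frac2n\cdot\frac12+\big(\frac12-\frac1n\big)\frac1\rho$. Hölder's inequality and (2.6) yield
$$\|f(t)\|^4_{L^{2\rho'}(\Gamma)}\le\|f(t)\|_{L^2(\Gamma)}^{8/n}\,\|f(t)\|_{L^\rho(\Gamma)}^{2-4/n}\,a^{2-4/n}\le Cs^2\|f(t)\|^2_{H^1(\Omega)}.$$
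Integration in time shows $[f^2]_2^2\le Cs^2e^2$. □

Interpolating (2.3) with the bound in $L^2(0,T;L^\rho(\Gamma))$, we also obtain
$$\|f\|_{L^{2+2/n}(\Sigma)}\le C\|f\|_2\qquad\text{for all }f\in W(0,T).\tag{2.7}$$

## 3 Optimality conditions and the SQP step

Throughout, $\bar w=(\bar y,\bar p,\bar u)\in\mathcal W$ is a fixed solution of the first order optimality system. It consists of (1.2), the adjoint equation
$$-\bar p_t=\Delta\bar p,\qquad\bar p(T)=\bar y(T)-y_T,\qquad\partial_\nu\bar p=b'(\bar y)\bar p,$$
and the relation $\bar u=\mathrm{Proj}_{[u_a,u_b]}(-\bar p/\lambda)$. Let $I_\sigma=\{(t,x)\in\Sigma:|\lambda\bar u+\bar p|\ge\sigma\}$. We always assume the second order condition of [8].

**(SSC)** There are $\delta,\sigma>0$ such that
$$\|z(T)\|^2_{L^2(\Omega)}+\int_\Sigma b''(\bar y)\bar p\,z^2\,dS\,dt+\lambda\|v\|^2_{L^2(\Sigma)}\ge\delta\|v\|^2_{L^2(\Sigma)}$$
whenever $v\in L^2(\Sigma)$ vanishes on $I_\sigma$ and $z_t=\Delta z$, $z(0)=0$, $\partial_\nu z=b'(\bar y)z+v$.

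As in [8], the controls in the quadratic subproblem are restricted by $|u-\bar u|\le\varepsilon$. The optimality system of the subproblem at $w=(y,p,u)\in\mathcal W$ is
$$\begin{aligned}
y^+_t&=\Delta y^+,& y^+(0)&=y_0,&\partial_\nu y^+&=b(y)+b'(y)(y^+-y)+u^+,\\
-p^+_t&=\Delta p^+,& p^+(T)&=y^+(T)-y_T,&\partial_\nu p^+&=b'(y)p^++b''(y)p\,(y^+-y),
\end{aligned}$$
$$u^+=\mathrm{Proj}_{[u_a,u_b]\cap[\bar u-\varepsilon,\bar u+\varepsilon]}(-p^+/\lambda).$$
We call any solution $w^+=(y^+,p^+,u^+)\in\mathcal W$ an *exact successor* of $w$. One always exists, because the subproblem has a minimizer: its admissible controls form a weakly compact set in $L^2(\Sigma)$, and the only nonconvex term depends on the trace of the state, which depends compactly on the control. We shall not need uniqueness.

Put $z=y-\bar y$, $q=p-\bar p$ and $(Z,P,V)=w^+-\bar w$. Subtracting the two optimality systems gives
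$$\begin{aligned}
Z_t&=\Delta Z,&Z(0)&=0,&\partial_\nu Z-b'(y)Z&=V+g_1,\\
-P_t&=\Delta P,&P(T)&=Z(T),&\partial_\nu P-b'(y)P&=b''(y)p\,Z+g_2,
\end{aligned}\tag{3.1}$$
where, for some $\tilde y$ between $\bar y$ and $y$,
$$\begin{aligned}
g_1&=b(y)-b(\bar y)-b'(y)z=-\tfrac12b''(\tilde y)z^2,\\
g_2&=\big(b'(y)-b'(\bar y)-b''(y)z\big)\bar p-b''(y)qz.
\end{aligned}\tag{3.2}$$
The control $\bar u$ is the projection of $-\bar p/\lambda$ onto the same interval that defines $u^+$. This projection is monotone and nonexpansive. Hence
$$V=-\chi P/\lambda\quad\text{on }\Sigma\tag{3.3}$$
with a measurable function $\chi:\Sigma\to[0,1]$.

## 4 Stability of the SQP step in two norms

We fix $M>0$, which need not be small, and consider points $w\in\mathcal W$ with
$$\|w-\bar w\|_\infty\le M,\qquad\|w-\bar w\|_2\le\eta.\tag{4.1}$$
Constants may depend on $M$. Once $w$ and $\chi$ are frozen, the system (3.1), (3.3) is linear.

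**Lemma 4.1** *Let $\eta$ be sufficiently small and let $w$ satisfy (4.1). Let $\chi:\Sigma\to[0,1]$ be measurable and zero on $I_\sigma$. Then (3.1), (3.3) has a unique solution in $\mathcal W$ for arbitrary $g_1,g_2\in L^\infty(\Sigma)$, and*
$$\|(Z,P,V)\|_X\le C\big([g_1]_X+[g_2]_X\big),\qquad X\in\{2,\infty\},$$
*with $C$ independent of $w$ and $\chi$.*

Proof: Let $A_wV$ be the trace of the function $P$ given by (3.1) for $g_1=g_2=0$. Integration by parts shows
$$(A_wV,V)_{L^2(\Sigma)}=\|Z(T)\|^2_{L^2(\Omega)}+\int_\Sigma b''(y)p\,Z^2\,dS\,dt.$$
The functions $b'(y)-b'(\bar y)$ and $b''(y)p-b''(\bar y)\bar p$ are bounded in $L^\infty(\Sigma)$ and are $O(\eta)$ in $L^2(\Sigma)$. They therefore tend to zero in $L^{2n+2}(\Sigma)$ as $\eta\to0$, uniformly in $w$. Subtract the equations for $w$ and $\bar w$, and use (2.2), (2.7) and Hölder's inequality. This shows that $A_w\to A_{\bar w}$ in the operator norm of $L^2(\Sigma)$. For small $\eta$, (SSC) now implies
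$$\lambda\|V\|^2_{L^2(\Sigma)}+(A_wV,V)_{L^2(\Sigma)}\ge\tfrac\delta2\|V\|^2_{L^2(\Sigma)}\qquad\text{if }V=0\text{ on }I_\sigma.\tag{4.2}$$

Let $(Z^0,P^0)$ solve (3.1) with $V=0$. By (2.2), $\|P^0\|_X\le C([g_1]_X+[g_2]_X)$. Our system is equivalent to the equation
$$P+\lambda^{-1}A_w(\chi P)=P^0\qquad\text{in }L^\infty(\Sigma).\tag{4.3}$$
Suppose that $P$ solves (4.3) for an arbitrary right-hand side $P^0\in L^\infty(\Sigma)$, and put $V=-\chi P/\lambda$. Then $\lambda V^2\le-PV$ and $P=A_wV+P^0$. Thus (4.2) gives
$$\|V\|_{L^2(\Sigma)}\le2\delta^{-1}\|P^0\|_{L^2(\Sigma)}.$$
By (2.2), $\|A_wV\|_{L^\infty(\Sigma)}\le C[V]_\infty$. Together with (2.5), this yields
$$\|P\|_{L^\infty(\Sigma)}\le\|P^0\|_{L^\infty(\Sigma)}+Ch\|P\|_{L^\infty(\Sigma)}+Ch^{(1-n)/2}\|V\|_{L^2(\Sigma)}.$$
For a small fixed $h$ we obtain $\|P\|_{L^\infty(\Sigma)}\le C\|P^0\|_{L^\infty(\Sigma)}$.

This estimate holds uniformly for the weights $\vartheta\chi$, $0\le\vartheta\le1$. By the method of continuity, (4.3) is uniquely solvable. We have also shown $\|V\|_{L^X(\Sigma)}\le C\|P^0\|_{L^X(\Sigma)}$ for both values of $X$. The bounds for $Z$ and $P$ follow from (2.2). □

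**Theorem 4.1** *There are $\varepsilon_0,\eta,L>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $w$ satisfy (4.1), and let $w^+$ be an exact successor. For every splitting $w-\bar w=\sum_{i=0}^Nf_i$ in $\mathcal W$ there is a splitting $w^+-\bar w=\sum_{i=0}^Nf_i^+$ with*
$$\|f_i^+\|_X\le L\,2^i\,s(f_i)\,\|f_i\|_X,\qquad X\in\{2,\infty\}.\tag{4.4}$$
*In particular,*
$$\|w^+-\bar w\|_X\le L\,\|w-\bar w\|_\infty^{1-2/n}\|w-\bar w\|_2^{2/n}\,\|w-\bar w\|_X.\tag{4.5}$$

Proof: By (3.2), $|g_1|+|g_2|\le C(z^2+q^2)$. Since $|V|\le\varepsilon$, the estimates (2.2) and (2.4) give
$$\|P\|_\infty\le C(\varepsilon+\eta^{2/n})<\sigma$$
for small $\varepsilon_0$ and $\eta$. On $I_\sigma$, the function $\lambda\bar u+p^+$ therefore has the sign of $\lambda\bar u+\bar p$, and so $u^+=\bar u$ there. Hence (3.3) holds with a function $\chi$ that vanishes on $I_\sigma$. We freeze this $\chi$.

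Let $z_i,q_i$ be the first two components of $f_i$. By the Cauchy–Schwarz inequality,
$$z^2+q^2\le2\sum_i2^i(z_i^2+q_i^2).$$
Divide $g_1$ and $g_2$ pointwise in proportion to the terms of this sum. This gives $g_l=\sum_ig_{l,i}$ with $|g_{l,i}|\le C2^i(z_i^2+q_i^2)$. Let $f_i^+$ solve (3.1), (3.3) with the data $g_{1,i},g_{2,i}$. By linearity and uniqueness, the $f_i^+$ add up to $w^+-\bar w$. Lemma 4.1 and (2.4) give (4.4), and the case $N=0$ is (4.5). □

## 5 The inexact SQP method

Fix $\theta\ge2$, $0\le\mu\le\theta$ and $c_0>0$. Put $M=2c_0$, and take $\varepsilon,\eta,L$ as in Theorem 4.1. For a sequence $w_k=(y_k,p_k,u_k)$, $k\ge1$, in $\mathcal W$, let $w_k^+$ be exact successors, and define
$$e_k=\|w_k-\bar w\|_2,\qquad d_1=w_1-\bar w,\qquad d_{k+1}=w_{k+1}-w_k^+.$$
An additional number $e_0>0$ describes the quality of the starting point. We call the sequence *admissible* if
$$\|d_k\|_2\le c_0e_{k-1}^\theta,\qquad\|d_k\|_\infty\le c_0e_{k-1}^\mu\qquad(k\ge1).\tag{5.1}$$
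For $\mu=0$ the second condition asks only for a fixed bound. The *R-order* of a convergent sequence is $\liminf_k(\log(1/e_k))^{1/k}$.

With $\kappa\in(0,\theta]$ from (1.1), put
$$E_i=\theta+\kappa(2^i-1)=\kappa2^i+(\theta-\kappa),\qquad\text{so that}\qquad r=\inf_{i\ge0}E_i^{1/(i+1)}.$$
The quotients $E_{i+1}/E_i$ are non-decreasing, and $E_i^{1/(i+1)}\to2$. If $\kappa\ge2$, then $r=2$. If $\kappa<2$, then $1<r<2$ and the infimum is attained. Thus
$$r=2\iff2\theta+(n-2)\mu\ge2n.\tag{5.2}$$

Repeated use of (4.5) would give only the order $1+2/n$ for $\mu=0$. It ignores that older parts of the error have already become small in the maximum norm. The splitting in Theorem 4.1 retains this information.

**Theorem 5.1** *There is $K\ge1$ such that, for all sufficiently small $e_0$, every admissible sequence satisfies*
$$Ke_k\le(Ke_0)^{r^k}\qquad\text{and}\qquad e_{k+1}\le e_k\qquad(k\ge0).$$

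Proof: Choose $K\ge1$ with $K^\kappa\ge2Lc_0$ and $K^{\theta-1}\ge2c_0$. Put $\tau_k=Ke_k$, and assume $\tau_0<1$ and $e_0\le\eta$. We show by induction that $\tau_k\le\tau_0^{r^k}$ and that
$$w_k-\bar w=\sum_{l=0}^{k-1}f_{k,l},\qquad f_{k,k-1}=d_k,$$
where the part $f_{k,l}$ of *age* $i=k-1-l$ satisfies
$$\|f_{k,l}\|_2\le c_0e_l^\theta\,2^{-i}\tau_l^{\kappa(2^i-1)},\qquad\|f_{k,l}\|_\infty\le c_0e_l^\mu\,2^{-i}\tau_l^{\kappa(2^i-1)}.\tag{5.3}$$
For $k=1$, (5.3) is (5.1).

Assume (5.3) at step $k$, and the bound for $\tau_l$ for all $l<k$. Then
$$\|f_{k,l}\|_2\le c_0K^{-\theta}2^{-i}\tau_l^{E_i},\qquad s(f_{k,l})\le c_0K^{-\kappa}2^{-i}\tau_l^{\kappa2^i}.\tag{5.4}$$
Since $E_i\ge r^{i+1}$, summation gives
$$\tau_k\le\max_{l<k}\tau_l^{E_{k-1-l}}\le\max_{l<k}\tau_0^{r^lr^{k-l}}=\tau_0^{r^k}.$$
Also $\|w_k-\bar w\|_\infty\le2c_0$ by (5.3), so $w_k$ satisfies (4.1).

Apply Theorem 4.1 to the parts, numbered by age, and set $f_{k+1,l}=f_{k,l}^+$. By (5.4), both bounds in (5.3) are multiplied by at most $\frac12\tau_l^{\kappa2^i}$. This is (5.3) for age $i+1$. The new part $d_{k+1}$ satisfies (5.3) by (5.1), which completes the induction.

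Finally, (4.5) and (5.1) give
$$e_{k+1}\le Ce_k^{1+2/n},\qquad\|w_{k+1}-\bar w\|_\infty\le Ce_k^{2/n}+\|d_{k+1}\|_\infty.\tag{5.5}$$
The first inequality proves monotonicity for small $e_0$. □

**Remark 5.1** Let $\theta=2$ and $\mu=0$. For $n=3$ the numbers $E_i$ are $2,\frac{10}3,6,\frac{34}3,\dots$ Since $E_2/E_1<\sqrt[3]6<E_3/E_2$, we get $r=\sqrt[3]6$. Likewise $r=\sqrt[3]5$ for $n=4$, and $r\to1$ as $n\to\infty$.

**Remark 5.2** For $n\le2$, the trace embedding and the bounds on $H$ used so far hold with $n$ replaced by any real number $n'>2$. So do the results of Sections 2 to 5. Since $r\ge\min(\kappa,2)\ge4/n'$, every order below 2 is then guaranteed for sufficiently small $e_0$. The loss of order therefore begins in dimension three.

## 6 Lower bounds

We now assume that $b''(\bar y)$ does not vanish identically on $\Sigma$. Choose $(t_0,x_0)\in[0,T)\times\Gamma$ with
$$b''(\bar y(t_0,x_0))\ne0.\tag{6.1}$$
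By continuity and (3.2), there are $a_0>0$ and a neighborhood $O$ of $(t_0,x_0)$ in $\overline\Sigma$ with the following property. If $\|z\|_\infty\le a_0$, then $g_1$ does not change sign on $O$, and $|g_1|\ge cz^2$ there.

For small $h>0$ and $j=0,\dots,J$, with $J$ fixed, we use the sets
$$\Sigma_j(h)=\big(t_0+2jh^2,\ t_0+(2j+1)h^2\big)\times\big(\Gamma\cap B_h(x_0)\big)\subset O.$$
Their measure is $\asymp h^{n+1}$. Let $\langle f\rangle_{j,h}$ be the root mean square of $f$ over $\Sigma_j(h)$. By (2.3) and Hölder's inequality in time,
$$\langle f\rangle_{j,h}\le Ch^{-n/2}\|f\|_2.\tag{6.2}$$

The next lemma says that an error concentrated on $\Sigma_j(h)$ reappears on $\Sigma_{j+1}(h)$, squared and multiplied by $h$.

**Lemma 6.1** *Let $w$ and $w^+$ be as in Theorem 4.1, with $\|y-\bar y\|_\infty\le a_0$. Let $w^+-\bar w=f+\sum_if_i$ be a finite splitting in $\mathcal W$. Then, for small $h$ and $0\le j<J$,*
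$$\langle y^+-\bar y\rangle_{j+1,h}\ge c\,h\,\langle y-\bar y\rangle_{j,h}^2-C\Big(\|w-\bar w\|_2^2+\sum_is(f_i)+h^{-n/2}\|f\|_2\Big).$$

Proof: By (3.1),
$$Z=G(\mathbf 1_Og_1)+G(\mathbf 1_{\Sigma\setminus O}\,g_1)+G\big(V+b'(y)Z\big).$$
We estimate the three terms on $\Sigma_{j+1}(h)$.

For $(t,x)\in\Sigma_{j+1}(h)$ and $(t',\xi)\in\Sigma_j(h)$ we have $h^2\le t-t'\le3h^2$ and $|x-\xi|\le2h$. Hence $H(t-t',x,\xi)\ge ch^{-n}$ by (2.1). As $g_1$ does not change sign on $O$, the first term has modulus at least $ch\langle z\rangle_{j,h}^2$.

The distance from $\Sigma_{j+1}(h)$ to $\Sigma\setminus O$ is bounded below. The kernel in the second term is thus bounded, and this term has modulus at most $C\|z\|^2_{L^2(\Sigma)}\le C\|w-\bar w\|_2^2$.

By (3.3), the third term has modulus at most $C(G|Z|+G|P|)$. We insert the splitting. By (2.4), the part $f_i$ contributes at most $Cs(f_i)$ pointwise. By (2.2) and (6.2), the part $f$ contributes at most $Ch^{-n/2}\|f\|_2$ to the root mean square. □

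Fix $\psi\in C_c^\infty(\mathbb R\times\mathbb R^n)$ with $0\le\psi\le1$ and $\psi=1$ on $[0,1]\times B_1(0)$. Put
$$\psi_h(t,x)=\psi\big((t-t_0)/h^2,\ (x-x_0)/h\big).$$
Both $\|\psi_h(t)\|_{H^1(\Omega)}$ and $\|\partial_t\psi_h(t)\|_{L^{2n/(n+2)}(\Omega)}$ are $O(h^{n/2-1})$, and they vanish outside a time interval of length $O(h^2)$. Since $L^{2n/(n+2)}(\Omega)\subset H^1(\Omega)'$, it follows that
$$\|\psi_h\|_2\le Ch^{n/2}.\tag{6.3}$$

We first consider the exact method.

**Theorem 6.1** *Assume (6.1). Fix $J\ge1$ and $0<a\le\min(a_0,M)$. Let $w_1=\bar w+(a\psi_h,0,0)$ and $w_{k+1}=w_k^+$. Then, as $h\to0$,*
$$e_{1+j}\asymp h^{2^j-1+n/2}\quad(0\le j\le J),\qquad\text{hence}\qquad\frac{e_{k+1}}{e_k^2}\asymp h^{1-n/2}\quad(1\le k\le J).$$

Proof: By (4.5), $s(w_{k+1}-\bar w)\le Ls(w_k-\bar w)^2$. Starting from (6.3) and using (4.5) again, we obtain for small $h$
$$s(w_{1+j}-\bar w)\le Ch^{2^j},\qquad e_{1+j}\le Ch^{2^j-1+n/2},\qquad\|w_{1+j}-\bar w\|_\infty\le a.$$
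Put $m_j=\langle y_{1+j}-\bar y\rangle_{j,h}$, so that $m_0=a$. Lemma 6.1, with $f=0$ and a single part $f_0$, gives
$$m_{j+1}\ge chm_j^2-Ch^{2^{j+1}}.$$
By induction, $m_j\ge ch^{2^j-1}$ for $j\le J$ and small $h$. Now apply (6.2). □

Thus the exponent $2/n$ in (4.5) cannot be increased. No estimate $e_{k+1}\le Ce_k^2$ holds uniformly over the starting points in a neighborhood of $\bar w$ in $\mathcal W$, even if a fixed number of initial steps is discarded. Each exact sequence still converges R-quadratically, by (4.5). In the inexact method, however, concentrated errors can be created in every step, and the R-order itself drops.

**Theorem 6.2** *Assume (6.1) and $\kappa<2$. Let $c_1,c_2>0$ and $h_k=c_1e_{k-1}^{\kappa-\mu}$. Consider an admissible sequence with*
$$\|y_k-\bar y\|_\infty\le a_0,\qquad\langle y_k-\bar y\rangle_{0,h_k}\ge c_2e_{k-1}^\mu\qquad(k\ge1).\tag{6.4}$$
*If $e_0$ is sufficiently small, then $\log(1/e_k)\asymp r^k\log(1/e_0)$. In particular, the R-order is exactly $r$.*

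Proof: Theorem 5.1 gives the upper bound for $e_k$. We keep the notation of its proof. By (6.4), all $e_k$ are positive. Since $\kappa<2\le\theta$, we have $\kappa-\mu=2(\theta-\mu)/n>0$.

Let $J$ be the least index with $E_J=r^{J+1}$. Then $J\ge1$, because $E_0=\theta>r$. Moreover $E_{J-1}>r^J$. Hence $E_j/E_{j-1}\le E_J/E_{J-1}<r$ for $1\le j\le J$. We can therefore fix $\omega\in(0,\kappa-\mu]$ with
$$r^iE_{j-i}\ge E_j+\omega\qquad(1\le i\le j\le J).\tag{6.5}$$

Call an index $N\ge0$ *slow* if $\tau_l^{2^{N-l}}\le\tau_N$ for all $l\le N$. The index $0$ is slow.

*Step 1.* Let $N$ be slow and put $\tau=\tau_N$. Suppose that
$$\tau_{N+i}<\tau^{r^i}\qquad(1\le i\le J).\tag{6.6}$$
We show that $\tau_{N+J+1}\ge c_3\tau^{r^{J+1}}$, with $c_3\in(0,1]$ independent of $N$ and $e_0$.

Let $0\le j\le J$ and $k=N+1+j$. For the older parts of $w_k-\bar w$, slowness, (5.4) and $E_i\ge\kappa2^i$ give
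$$\sum_{l\le N}\big(s(f_{k,l})+\|f_{k,l}\|_2\big)\le C\tau^{\kappa2^j}.\tag{6.7}$$
A younger part has $l=N+i$ with $1\le i\le j$, and its age is $j-i$. By (5.4), (6.6) and (6.5),
$$\sum_{N<l<k}\|f_{k,l}\|_2\le C\tau^{E_j+\omega}.\tag{6.8}$$
In particular, $e_k\le C\tau^{\kappa2^j}$.

Put $h=h_{N+1}$, so that $h\asymp\tau^{\kappa-\mu}$ and $h^{n/2}\asymp\tau^{\theta-\mu}$. Define
$$m_j=\langle y_{N+1+j}-\bar y\rangle_{j,h},\qquad D_j=\kappa2^j-(\kappa-\mu)=E_j-(\theta-\mu).$$
For $j<J$, apply Lemma 6.1 to $w_k^+-\bar w=\sum_{l<k}f_{k+1,l}$. Take the older parts as the $f_i$ and the sum of the younger parts as $f$. Then add $d_{k+1}=f_{k+1,k}$, whose effect is bounded by (6.2). With (6.7) and (6.8) for $j+1$, we obtain
$$m_{j+1}\ge chm_j^2-C\big(\tau^{\kappa2^{j+1}}+h^{-n/2}\tau^{E_{j+1}+\omega}\big)\ge c\,\tau^{\kappa-\mu}m_j^2-C\tau^{D_{j+1}+\omega}.$$
By (6.4), $m_0\ge c\tau^{D_0}$. Also $\kappa-\mu+2D_j=D_{j+1}$, and $\tau\le\tau_0$ is small. Induction on $j$ gives $m_J\ge c\tau^{D_J}$. By (6.2),
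$$e_{N+J+1}\ge ch^{n/2}m_J\ge c\,\tau^{E_J}=c\,\tau^{r^{J+1}},$$
as claimed.

*Step 2.* Let $N$ be any slow index and $\tau=\tau_N$. Let $i$ be the first index for which (6.6) fails, or $i=J+1$ if there is none. In both cases
$$\tau_{N+i}\ge c_3\tau^{r^i}.\tag{6.9}$$
For every $l<N+i$ we have $\tau_l^{2^{N+i-l}}\le\tau^{2r^{i-1}}$. For $l\le N$ this follows from slowness, and for $l>N$ from the choice of $i$. If $\tau_0^{2-r}\le c_3$, then $\tau^{2r^{i-1}}\le c_3\tau^{r^i}$. Hence $N+i$ is slow as well.

*Step 3.* Put $B=c_3^{1/(r-1)}\le1$. Then (6.9) implies $B\tau_{N+i}\ge(B\tau_N)^{r^i}$. Starting at $N=0$, we obtain infinitely many indices $N$, with gaps at most $J+1$, such that $B\tau_N\ge(B\tau_0)^{r^N}$. Since $\tau_k$ is non-increasing,
$$\tau_k\ge(B\tau_0)^{r^{k+J}}\qquad\text{for all }k.$$
This is the required lower bound. □

**Corollary 6.1** *Assume that $b''(\bar y)$ does not vanish identically on $\Sigma$. If $r<2$, then for every sufficiently small $e_0$ there is an admissible sequence of R-order exactly $r$. Consequently, (5.1) guarantees local R-quadratic convergence if and only if $2\theta+(n-2)\mu\ge2n$.*

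Proof: Put $h_k=e_{k-1}^{\kappa-\mu}$ and
$$d_k=\pm\big(a\,e_{k-1}^\mu\psi_{h_k},0,0\big)$$
with a small fixed $a\le a_0/2$. By (6.3), the sequence is admissible. By the parallelogram law, one of the two signs gives $\langle y_k-\bar y\rangle_{0,h_k}\ge ae_{k-1}^\mu$, and we choose this sign. The first condition in (6.4) follows from (5.5). Theorem 6.2 proves the first assertion. The second follows with Theorem 5.1 and (5.2). □

## 7 An example with singular initial data

The perturbations in Corollary 6.1 were designed to be harmful. We now show that insufficient local resolution has the same effect. Let $x_0\in\Gamma$ and
$$y_0(x)=y_*+|x-x_0|^\gamma,\qquad0<\gamma<1,\qquad b''(y_*)\ne0.$$
Then (6.1) holds with $t_0=0$.

These data are compatible with our assumptions. For instance, take $b(y)=-y^3$, $y_*=1$ and $u_a<0<u_b$, and let $y_T$ be the final state for $u=0$. Then $\bar u=0$ is the unique global minimizer, $\bar p=0$, and (SSC) holds with $\delta=\lambda$.

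We model a discretization whose smallest cell at $(0,x_0)$ has width $h_k$ and duration $h_k^2$. The exact solution of each subproblem is kept, except that its state is flattened around this cell. With $w_0^+=\bar w$, define
$$w_k=w_{k-1}^+-\big(\psi_{h_k}(y_{k-1}^+-y_*),0,0\big),\qquad h_k=c_1e_{k-1}^{4/(n+2\gamma)}.\tag{7.1}$$

**Theorem 7.1** *Let $c_0>0$ be given, and let $c_1$ and then $e_0$ be sufficiently small. The sequence (7.1) satisfies $\|d_k\|_2\le c_0e_{k-1}^2$ and converges to $\bar w$ in both norms. Its R-order in the energy norm is exactly the number $r<2$ given by (1.1) with*
$$\theta=2,\qquad\mu=\frac{4\gamma}{n+2\gamma},\qquad\kappa=\frac{4(1+\gamma)}{n+2\gamma}.$$

Proof: Here $\kappa<2$ because $n>2$, and $\kappa-\mu=4/(n+2\gamma)$. We prove admissibility by induction; the proof of Theorem 5.1 also applies to finite sequences. Put $h=h_k$ and $\zeta=y_{k-1}^+-y_*$. By (4.5), the flux $g=\partial_\nu\zeta$ is bounded independently of $k$, and
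$$\zeta(t,x)=\int_\Omega H(t,x,\xi)\,|\xi-x_0|^\gamma\,d\xi+(Gg)(t,x),\qquad|Gg|\le C\sqrt t.$$
The kernel has mass one. By (2.1), at most half of this mass lies in $B_{c\sqrt t}(x_0)$ if $c$ is small. Using (2.1) also for the upper bound, we find
$$\zeta(t,x)\ge ct^{\gamma/2}-C\sqrt t,\qquad|\zeta(t,x)|\le C\big(\sqrt t+|x-x_0|\big)^\gamma.\tag{7.2}$$
In particular, $\|d_k\|_\infty\le Ch^\gamma$.

Fix $R$ such that $\psi_{Rh}=1$ on $Q\cap\operatorname{supp}\psi_h$. Testing the equation for $\zeta$ with $\psi_{Rh}^2\zeta$ and using (7.2) gives
$$\int_{Q\cap\operatorname{supp}\psi_h}|\nabla\zeta|^2\,dx\,dt\le C\big(h^{2\gamma+n}+h^{\gamma+n+1}\big)\le Ch^{2\gamma+n}.$$
Hence $\psi_h\zeta$ is $O(h^{\gamma+n/2})$ in $L^2(0,T;H^1(\Omega))$. For $v\in H^1(\Omega)$,
$$\big((\psi_h\zeta)_t,v\big)=\int_\Omega\partial_t\psi_h\,\zeta v\,dx-\int_\Omega\nabla\zeta\cdot\nabla(\psi_hv)\,dx+\int_\Gamma g\,\psi_hv\,dS.$$
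The first term is estimated as in (6.3). For the second we use $\|\nabla(\psi_hv)\|_{L^2(\Omega)}\le C\|v\|_{H^1(\Omega)}$, which holds since $\|\nabla\psi_h\|_{L^n(\Omega)}\le C$. For the third we use $[g\psi_h]_2\le Ch^{1+n/2}$. Altogether,
$$\|d_k\|_2\le Ch^{\gamma+n/2}.$$
For small $c_1$, these bounds on $d_k$ are (5.1) with the stated $\theta$ and $\mu$.

The case $k=1$ shows that (7.2) holds for $\bar y-y_*$. On $\Sigma_0(h_k)$ we have $y_k=y_*$, while $\bar y-y_*\ge ch_k^\gamma$ on the part where $t\ge h_k^2/2$. This gives the second condition in (6.4). The first condition, and convergence in the maximum norm, follow from (5.5) and $\mu>0$. Now apply Theorem 6.2. □

By (7.2) and (6.2), we also have $\|d_k\|_2\ge ch_k^{\gamma+n/2}$. Up to a constant factor, $h_k$ is therefore the largest cell size that a quadratic energy tolerance allows. For $n=3$ and $\gamma=\frac12$ it is $h_k=c_1e_{k-1}$, and the order is $\sqrt[3]{13/2}\approx1.866$. As $\gamma\to0$, the order tends to $\sqrt[3]6$.

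The scheme (7.1) isolates the error made near one cell, and we have not analyzed a complete finite element method. Theorem 6.2 applies to any method for which (5.1) and (6.4) can be verified.

## References

[1] E. Casas and M. Mateos. Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method. arXiv:2505.24237.

[2] E. Casas and M. Mateos. Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750.

[3] R.S. Dembo, S.C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.*, 19:400–408, 1982.

[4] A.L. Dontchev, W.W. Hager, A.B. Poore, and B. Yang. Optimality, stability, and convergence in nonlinear control. *Appl. Math. Optim.*, 31:297–326, 1995.

[5] A.L. Dontchev and R.T. Rockafellar. Convergence of inexact Newton methods for generalized equations. *Math. Program.*, 139:115–137, 2013.

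[6] G.E. Fasshauer, E.C. Gartland, and J.W. Jerome. Newton iteration for partial differential equations and the approximation of the identity. *Numer. Algorithms*, 25:181–195, 2000.

[7] Y. Feng and H. Zhang. Convergence analysis of Newton methods for nonlinear optimal control problems. arXiv:2609.30117.

[8] H. Goldberg and F. Tröltzsch. On a Lagrange–Newton method for a nonlinear parabolic boundary control problem. *Optim. Methods Softw.*, 8:225–247, 1998.

[9] P. Gyrya and L. Saloff-Coste. *Neumann and Dirichlet heat kernels in inner uniform domains*. Astérisque 336, 2011.

[10] F. Hoppe and I. Neitzel. Convergence of the SQP method for quasilinear parabolic optimal control problems. *Optim. Eng.*, 22:2039–2085, 2021.

[11] J. Moser. A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa*, 20:265–315, 1966.

[12] J.M. Ortega and W.C. Rheinboldt. *Iterative solution of nonlinear equations in several variables*. Academic Press, New York, 1970.

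[13] J.P. Raymond and H. Zidani. Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations. *Appl. Math. Optim.*, 39:143–177, 1999.

[14] F. Tröltzsch. On the Lagrange–Newton–SQP method for the optimal control of semilinear parabolic equations. *SIAM J. Control Optim.*, 38:294–312, 1999.

[15] J.C. Ziems and S. Ulbrich. Adaptive multilevel inexact SQP methods for PDE-constrained optimization. *SIAM J. Optim.*, 21:1–40, 2011.
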